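# Limits of Reserve Price Learning in Repeated Ad Auctions with Unknown Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who does not know the value distribution can run Generalized Second Price auctions without a reserve, infer values from the bids, and then commit to an estimated reserve price. Rong et al. (2017) showed that the relative revenue loss of this procedure vanishes with the horizon if bidders play the lowest-revenue Symmetric Nash Equilibrium (SNE). We determine what can be achieved when they may play any SNE. Consider $N$ bidders with i.i.d. regular values and $K<N$ slots with strictly decreasing click-through rates, at least half of which are within a factor of two of the best. First, we characterize the number of zero-reserve rounds needed for a loss $\epsilon\ll K/N$. It is polynomial for $\epsilon\gg N^{-1/2}$, at least exponential in $1/\epsilon$ for $\epsilon\ll N^{-1/2}$, and eventually infinite. Second, the loss that remains with unlimited data is $\Theta(\ln(1+K^2/N)/K)$. Third, when $K\ge2\sqrt N$, the exponential jump persists even if nobody overbids and the top bidder and all losers bid truthfully.

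## 1 Introduction

Search engines commonly sell ad slots by the Generalized Second Price (GSP) auction (Edelman, Ostrovsky, and Schwarz 2007; Varian 2007). For independent and identically distributed (i.i.d.) regular values, the reserve price of Myerson (1981) is optimal for GSP (Edelman and Schwarz 2010). This price depends on the value distribution, so it has to be learned.

Learning from observed values is well understood. Dhangwatnotai, Roughgarden, and Yan (2015) obtained a $(1-\epsilon)$-optimal price from $O(\epsilon^{-3}\ln\epsilon^{-1})$ samples. Huang, Mansour, and Roughgarden (2018) proved that $\Omega(\epsilon^{-3})$ are necessary, and Jin et al. (2026) removed the logarithm. Rong et al. (2017) brought this approach to $M$ repetitions of GSP with $N$ bidders and $K$ slots. They proved that sampling at zero reserve loses at most a $K/N$ fraction of the revenue, and they optimized the length of the sampling phase.

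GSP reveals bids, however, and values must be inferred from them. Rong et al. assume the lowest-revenue Symmetric Nash Equilibrium (SNE) for this purpose, and Mohri and Medina (2015) assume a symmetric Bayes–Nash equilibrium. There is a continuum of SNEs, and Varian (2007) showed that the SNE conditions only confine each value to an interval. Thompson and Leyton-Brown (2017) found that equilibrium selection has a large effect on revenue. For English auctions, Haile and Tamer (2003) bounded the value distribution from inequalities of this kind, and Aryal and Kim (2013) studied how to choose a reserve within the bounds. Marla, Xu, and Zhou (2026) characterized the irreducible regret caused by censored bids in second-price auctions. To our knowledge, neither the sample complexity nor the irreducible loss caused by equilibrium selection in GSP was known.

We keep the zero-reserve sampling phase and the objective of Rong et al., and assume only that each sampled bid profile is some SNE. We make three contributions. For this summary, suppose that the click-through rates strictly decrease and that at least half of them are within a factor of two of the best.

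First, we prove matching bounds on the number of rounds needed for relative loss $\epsilon\le cK/N$. Here $c,C$ are absolute constants and $L=\ln(e+1/(N\epsilon^2))$.

| Target loss | Rounds needed |
|---|---|
| $\epsilon\ge C/\sqrt N$ | $\Theta(\lceil 1/(N\epsilon^3)\rceil)$ |
| $CL/K\le\epsilon\le c/\sqrt N$ | $\exp(\Theta(L^2/\epsilon))$ |
| $\epsilon\le c\min\{L/K,\,1/\sqrt N\}$ | no finite number |

The first row is also the cost of learning from the values themselves. The second is nonempty when $K\gg\sqrt N$. In that case $O(\sqrt N)$ rounds give loss $O(N^{-1/2})$, and a further constant-factor improvement takes $e^{\Omega(\sqrt N)}$ rounds.

Second, we show that the loss with unlimited data is $\Theta(\ln(1+K^2/N)/K)$. If $K=o(\sqrt N)$ and the click-through rates are nearly equal, it is $(1-o(1))K/N$. The ratio $(N-K)/N$ that Rong et al. obtain before any learning is then asymptotically the best guarantee after any amount of sampling.

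Third, we show that for $K\ge2\sqrt N$ the exponential jump survives when nobody overbids and the top bidder and all losers bid truthfully.

The threshold has a simple explanation. An SNE leaves the number of values above a price uncertain by one. Two distributions that need different $\epsilon$-optimal reserves can differ by only about $N\epsilon^2$ bidders per auction in expectation. When this is below one, we show how the choice of equilibrium can absorb the difference.

## 2 Preliminaries

This section describes the equilibria of GSP and the revenue of a reserve price.

### 2.1 GSP Mechanism

There are $N$ bidders and $K<N$ slots, with click-through rates (CTRs) $1=\theta_1>\dots>\theta_K>0$ and $\theta_j=0$ for $j>K$. Let
$$\kappa=\max\{j:\theta_j\ge1/2\}.$$
Value and bid profiles are written in decreasing order. At zero reserve, the $j$-th highest bidder gets position $j$ and pays $b_{j+1}$ per click, where $b_{N+1}=0$.

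The bids form an SNE if no bidder prefers another position at that position's current price. Define the *marginal prices*
$$m_j=\frac{\theta_jb_{j+1}-\theta_{j+1}b_{j+2}}{\theta_j-\theta_{j+1}},\qquad j\le K.$$
Moving from position $j+1$ to $j$ changes the utility of a bidder with value $u$ by $(\theta_j-\theta_{j+1})(u-m_j)$. Hence the bids form an SNE exactly when the slots are assigned in order of value and
$$v_j\ge m_j\ge v_{j+1}\qquad\text{for all }j\le K \tag{1}$$
(Varian 2007).

For a profile $y$, define bids $\beta(y)$ by $b_j=y_j$ for $j=1$ and $j>K$, and by
$$b_j=\frac1{\theta_{j-1}}\sum_{i=j}^{K+1}(\theta_{i-1}-\theta_i)y_i,\qquad 2\le j\le K. \tag{2}$$
These bids are ordered, satisfy $b_j\le y_j$, and have $m_j=y_{j+1}$. Thus $\beta(v)$ is the lowest-revenue SNE for $v$.

Suppose that $y$ is obtained from $v$ by raising one value and sorting again. Then $v_j\ge y_{j+1}\ge v_{j+1}$. So *$\beta(y)$ is also an SNE for $v$*, when its bids are assigned in order of true value.

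### 2.2 Revenue with a Known Value Distribution

Values are i.i.d. from $F$, across both bidders and rounds. A price $r$ has quantile $q(r)=1-F(r)$, and the revenue curve is $P(q)=qF^{-1}(1-q)$. We call $F$ *regular* if it has a positive density on its support, an interval starting at $0$, and $P$ is strictly concave with $P(0+)=0$. Then $P(q)/q$ decreases and $P(q)/(1-q)$ increases. The function $\bar P(z)=\max_{q\le z}P(q)$ is concave and nondecreasing.

Let $x_k(q)=\Pr[\mathrm{Bin}(N-1,q)<k]$. This equals $\Pr[Z_k>q]$ for $Z_k\sim\mathrm{Beta}(k,N-k)$, which has mean $k/N$ and variance at most $k/N^2$. Let $Z$ equal $Z_k$ with probability $\theta_k-\theta_{k+1}$. Then $x(q)=\Pr[Z>q]$ is the expected CTR of a bidder with quantile $q$. By Markov's inequality,
$$x(q)\ge\tfrac12x_\kappa(q)\ge\tfrac14\qquad\text{for }q\le\kappa/(2N). \tag{3}$$

As in Rong et al. (2017), a reserve is scored by its expected revenue at the lowest SNE. This is the revenue it guarantees whichever SNE is played. Their Eq. (1), written in quantiles, is
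$$R_F(r)=N\mathcal R_F(q(r)),\qquad \mathcal R_F(q)=\int_0^qP'(z)x(z)\,dz=E\,P(\min\{Z,q\}). \tag{4}$$
The function $\mathcal R_F$ is unimodal, with maximum $E\bar P(Z)$. The *loss* of $r$ is $\ell_F(r)=1-R_F(r)/\max R_F$. Theorem 1 of Rong et al. states that
$$\ell_F(0)\le K/N. \tag{5}$$

Unimodality of $P$ gives $P(\min\{z,q\})\ge\min\{P(q),\bar P(z)\}$. Therefore, for $0\le\mu\le1$,
$$P(q)\ge\mu\bar P(q_1)\ \Longrightarrow\ P(\min\{z,q\})\ge\mu\bar P(\min\{z,q_1\})\ \text{ for all }z. \tag{6}$$

## 3 Problem Formulation

A *selection rule* maps each value profile to a possibly random SNE of the zero-reserve auction. The same rule is applied independently in every sampling round. The auctioneer knows $N$ and $\theta$ and sees all bids, but knows neither $F$ nor the rule.

Let $\tau(\epsilon)$ be the least number of sampling rounds from which some randomized estimator outputs $\hat r$ with $\Pr[\ell_F(\hat r)\le\epsilon]\ge2/3$, for every regular $F$ and every selection rule. The *irreducible loss* is $\epsilon_\infty=\inf\{\epsilon:\tau(\epsilon)<\infty\}$.

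For $M$ auctions, of which the first $\tau$ are used for sampling, the objective of Rong et al. is the total loss
$$\frac\tau M\ell_F(0)+\Big(1-\frac\tau M\Big)E\,\ell_F(\hat r). \tag{7}$$
Let $\mathcal L(M)$ be the infimum of its worst-case value over all choices of $\tau\le M$ and estimator.

Throughout, $L=\ln(e+1/(N\epsilon^2))$, and all unspecified constants are absolute.

## 4 Lower Bound Derivation

The lower bounds come from two distributions that need different reserves but can generate the same, or almost the same, bids.

**Theorem 1.** *There is $c>0$ such that the following hold for $0<\epsilon\le c\kappa/N$.*

*(a) $\tau(\epsilon)=\Omega(\lceil1/(N\epsilon^3)\rceil)$.*

*(b) If $\epsilon\le c/\sqrt N$, then $\tau(\epsilon)\ge\exp(cL^2/\epsilon)$.*

*(c) If $\epsilon\le c\min\{L/K,1/\sqrt N\}$, then $\tau(\epsilon)=\infty$.*

Part (a) adapts the bound of Huang, Mansour, and Roughgarden (2018) to GSP and is included for comparison.

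Call $F$ and $G$ *$\epsilon$-separated* if no reserve has loss at most $\epsilon$ under both. Say that $F$ *mimics $G$ within $\Delta$* if, for some selection rule, one round's bids under $F$ are within total variation distance $\Delta$ of $\beta(v)$ under $G$. The ranking of the bidders is uniform and independent of the sorted values, so their identities add no information in our constructions.

An estimator can succeed on both members of a separated pair only if the two laws of its data are at distance at least $1/3$. So separation and mimicry together imply
$$\tau(\epsilon)\ge1/(3\Delta). \tag{8}$$

We prove Theorem 1 with three lemmas. The first constructs the selection rule. Simulating a nearby distribution by altering a few sample points is standard in robust statistics (e.g., Diakonikolas et al. 2016). The usual coupling alters a binomial number of points, whereas we may raise only one.

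Suppose $G-F=\gamma(H^+-H^-)$, where the distribution $H^+$ stochastically dominates $H^-$. Put $F_t=(1-t)F+tG$. Draw $t$ uniformly from $[0,1]$ and then $N-1$ values from $F_t$. Independently, draw a pair $u^-\le u^+$ with laws $H^-$ and $H^+$. Add $u^-$ to the $N-1$ values to form $v$, and add $u^+$ to them to form $y$.

Let $J$ be $N\gamma$ times the law of $(v,y)$. We write $|J|$ for its total mass and $F^N$ for the law of a sorted profile from $F$.

**Lemma 2 (Mimicry).** *Let $J'\le J$ be a measure whose first marginal is at most $F^N$. Then $F$ mimics $G$ within $|J|-|J'|$. The same holds if all profiles are first cut down to their top $K+1$ entries.*

*Proof.* Let $\nu^-,\nu^+$ be the marginals of $J$. Differentiating the product measure $F_t^N$ in $t$ and integrating over $[0,1]$ gives
$$G^N-F^N=\nu^+-\nu^-.$$
Let $\nu'^-,\nu'^+$ be the marginals of $J'$. Add to $J'$ the nonnegative measure $F^N-\nu'^-$, placed on the diagonal $y=v$. The result is a probability law for $(v,y)$, with marginals $F^N$ and $Q=F^N-\nu'^-+\nu'^+$.

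The selection rule draws $y$ given $v$ from this law and plays $\beta(y)$, which is an SNE by Section 2.1. We have
$$G^N-Q=(\nu^+-\nu'^+)-(\nu^--\nu'^-).$$
This is a difference of two nonnegative measures of mass $|J|-|J'|$, which proves the distance bound.

For cut-down profiles, the same construction yields $y_1,\dots,y_{K+1}$. Draw the other entries from their conditional law under $G^N$. They do not affect (1). □

When $G$ and $H^-$ have densities with respect to $F$, the first marginal of $J$ has the following density with respect to $F^N$:
$$\rho(v)=\sum_{i=1}^N\gamma\frac{dH^-}{dF}(v_i)\int_0^1\prod_{j\ne i}\frac{dF_t}{dF}(v_j)\,dt. \tag{9}$$

Like those of Huang, Mansour, and Roughgarden, our distributions perturb the one with tail $1/(1+v)$. Let $h:[0,1]\to(0,1]$ be concave and Lipschitz with $h(1)=1$. Then $\phi(q)=q/h(q)$ is an increasing bi-Lipschitz bijection of $[0,1]$. For a small $\xi>0$, put $V(z)=(1-z)/(z+\xi)$. Let $F_h$ be the distribution whose value at quantile $q$ is $V(\phi(q))$.

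**Lemma 3 (Separation).** *Each $F_h$ is regular. Suppose that $h_F\le h_G$, that $0<q^-<q_0<q^+\le1$, and that*
$$0<\epsilon<\min\Big\{\int_{q_0}^{q^+}(h_F'-1)x,\ \int_{q^-}^{q_0}(1-h_G')x\Big\}.$$
*Then $F=F_{h_F}$ and $G=F_{h_G}$ are $\epsilon$-separated for all sufficiently small $\xi$.*

*Proof.* The revenue curve of $F_h$ is
$$P(q)=(1+\xi)\frac{q\,h(q)}{q+\xi h(q)}-q.$$
The map $(q,h)\mapsto qh/(q+\xi h)$ is concave and increasing in $h$. It is strictly concave along every segment that does not lie on a ray from the origin. The points $(q,h(q))$ lie on distinct rays, so $P$ is strictly concave. Also $P(0)=0$, and $P\le1$ because $q\le\phi(q)$.

As $\xi\to0$, we have $P(q)\to h(q)-q$ for every $q>0$. By (4) and bounded convergence, for small $\xi$,
$$\mathcal R_F(q^+)-\mathcal R_F(q_0)>\epsilon,\qquad \mathcal R_G(q^-)-\mathcal R_G(q_0)>\epsilon.$$
Both functions are unimodal and at most $1$. So a reserve with $F$-quantile at most $q_0$ loses more than $\epsilon$ under $F$. Since $h_F\le h_G$, the distribution $G$ dominates $F$. Every other reserve therefore has $G$-quantile at least $q_0$, and loses more than $\epsilon$ under $G$. □

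Write $X(q)=\int_0^qx=E\min\{Z,q\}$.

**Lemma 4 (Hard pair).** *Let $A\ge1$, $0<s\le1/(9(A+1))$ and $0<\epsilon<\frac A{A+1}X(s)$. Put*
$$\gamma=9(A+1)s^2,\qquad a=2\gamma/s,\qquad\Lambda=\ln\frac1{N\gamma}.$$
*There are $\epsilon$-separated regular distributions $F,G$ such that:*

*(a) $\chi^2(G\|F)\le a\gamma$;*

*(b) if $\Lambda\ge2$, then $F$ mimics $G$ within $\exp(-(\Lambda^2-1)/a)$;*

*(c) if $\Lambda\ge a(K+1)$, then $F$ mimics $G$ exactly.*

*Proof.* Take $h_G=1$ and
$$h_F(q)=\frac{q+s}{q+s+\gamma(1-q)},\qquad h_F'(q)=\frac{\gamma(1+s)}{(q+s+\gamma(1-q))^2}.$$
The derivative decreases, so $h_F$ is concave. Since $\gamma\le s$, we have $h_F'\ge A+1$ on $[0,s]$. Lemma 3 gives separation, with $q^+=s$, with $q_0$ defined by $X(q_0)=\frac A{A+1}X(s)$, and with $q^-$ close to $0$.

A value with $F$-quantile $q$ has $G$-quantile $q/h_F(q)$. Differentiation gives
$$\frac{dG}{dF}=1-\gamma+\gamma w,\qquad w=\frac{s(1+s)}{(q+s)^2}.$$
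Here $E_Fw=1$, $0\le\gamma w\le a$, and $w$ increases with the value. Part (a) follows from $\gamma^2E_Fw^2\le a\gamma$.

For the other parts, use $H^-=F$ and $dH^+=w\,dF$. Eq. (9) becomes
$$\rho(v)=\gamma\sum_i\int_0^1\prod_{j\ne i}\big(1-t\gamma+t\gamma w(v_j)\big)\,dt\le N\gamma\exp\Big(\gamma\sum_jw(v_j)\Big). \tag{10}$$

For (b), take $J'=\min\{1,1/\rho(v)\}J$. The discarded mass is $E(\rho-1)^+$, which is at most $E\rho^p$ for any $p\ge1$. By convexity, $E_Fe^{p\gamma w}\le1+(\gamma/a)(e^{pa}-1)$. Hence
$$E\rho^p\le\exp\Big(-p\Lambda+\frac{N\gamma}{a}e^{pa}\Big).$$
Choose $p=\Lambda/a$, which is at least $1$ because $a\le2$. The exponent equals $-(\Lambda^2-1)/a$, and Lemma 2 applies.

For (c), cut the profiles down to their top $K+1$ entries. The density of the first marginal becomes $E[\rho\mid v_1,\dots,v_{K+1}]$. Given these entries, the remaining values, taken unordered, are i.i.d. from $F$ conditioned to lie below $v_{K+1}$. Since $w$ is increasing, each of their factors in (10) has conditional mean at most $1$. Each of the other factors is at most $1+a$. The density is therefore at most $N\gamma(1+a)^{K+1}\le1$, and Lemma 2 applies with $J'=J$. □

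*Proof of Theorem 1.* Apply Lemma 4 with $A=1$ and $s=9\epsilon$. For small $c$, (3) gives $X(s)/2\ge s/8>\epsilon$, as required. Here $\gamma=1458\epsilon^2$ and $a=324\epsilon$.

For (a), let the bidders play $\beta(v)$ under both distributions. Pinsker's inequality bounds the distance between the two data laws by $\sqrt{N\tau a\gamma/2}$, and this must be at least $1/3$.

If $\epsilon\le c/\sqrt N$ with $c$ small, then $\Lambda\ge\max\{2,L/2\}$. Lemma 4(b) and (8) give (b). If also $\epsilon\le cL/K$, then $a(K+1)\le648cL\le\Lambda$, and Lemma 4(c) gives (c). □

In case (c), the bids under $F$ have exactly the law of lowest-SNE bids from a regular distribution. No test on the sampled bids can reveal that the lowest-SNE assumption has failed.

The equilibria above may contain bids that exceed values. The exponential jump does not depend on this.

**Theorem 5 (No overbidding).** *There is $c>0$ such that, for large $N$ and $\kappa\ge\sqrt N$, loss $c/\sqrt N$ requires $e^{\Omega(\sqrt N)}$ rounds. This holds even if selection rules are restricted so that nobody overbids and the top bidder and all losers bid their values.*

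*Proof.* Let $s=c_0/\sqrt N$ for a small constant $c_0$, and take
$$h_G(q)=\min\{1,\,1+6(q-8s)\},\qquad h_F(q)=\min\{h_G(q),\,1+2(q-10s)\}.$$
By (3) and Lemma 3 with $(q^-,q_0,q^+)=(8s,9s,10s)$, the pair is $s/5$-separated for a small $\xi\le s$.

The two functions agree outside $(7s,10s)$. So $F$ and $G$ coincide outside the window $W$ of values with quantiles in $[7s,10s]$. For small $c_0$, the endpoints of $W$ have ratio at most $3/2$, and $V(30s)$ is at most half the lower endpoint.

On $W$, both maps $\phi$ have derivative $(h-qh')/h^2=1+O(s)$. Thus $dG/dF=1+d$, where $|d|\le C_0s$ on $W$ and $d=0$ elsewhere, for an absolute constant $C_0$. Let $\gamma H^\pm$ be the positive and negative parts of $G-F$. Then $H^+$ dominates $H^-$ because $G$ dominates $F$. Also $N\gamma\le3C_0c_0^2\le1$.

Call $v$ *good* if some value lies above $W$ and at most $90Ns$ values are at least $V(30s)$. Let $J'$ be the restriction of $J$ to good $v$. For such $v$,
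$$S:=\sum_i|d(v_i)|\le90C_0c_0^2\le\tfrac12,$$
so (9) gives $\rho(v)\le Se^S\le1$.

Under every $F_t$, a value lies above $W$ with probability $7s$, and above $V(30s)$ with probability $30s$. Chernoff bounds give $|J|-|J'|\le e^{-\Omega(Ns)}$. Lemma 2 and (8) now give the bound on the number of rounds.

It remains to check the restrictions on the bids. They hold for $\beta(v)$, so suppose that $y\ne v$. Then $v$ is good, and $y_j\ne v_j$ only when both lie in $W$. In particular $y_1=v_1$. Since $90Ns\le\kappa$, we also have $y_i=v_i<V(30s)$ for $i>\kappa$. So the top bidder and all losers are truthful.

If $y_j=v_j$, then $b_j\le v_j$. Otherwise $2\le j\le\kappa$, and (2) gives
$$\theta_{j-1}(b_j-v_j)=\sum_{i=j}^{K+1}(\theta_{i-1}-\theta_i)(y_i-v_j).$$
The term $i=j$ is at most $\frac12\cdot\frac{v_j}2$, and all later terms are nonpositive. The terms $i>\kappa$ have total weight $\theta_\kappa\ge\frac12$ and satisfy $y_i\le v_j/2$. The sum is therefore nonpositive. □

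## 5 Matching Estimators

We now give one estimator for each side of the threshold $N^{-1/2}$. Their analyses use the bids only through (1), so they remain valid if equilibria are chosen adaptively.

### 5.1 Above the Threshold

**Theorem 6.** *Let $\delta\ge N^{-1/2}$ and $\tau\ge12/(N\delta^3)$. For every regular $F$ and every selection rule, Algorithm 1 has loss at most $42\delta$ with probability at least $3/4$.*

The algorithm applies the guarded empirical reserve of Dhangwatnotai, Roughgarden, and Yan (2015) to the pooled marginal prices. Its last step accounts for the fact that these prices cover only the top $K$ ranks.

> **Algorithm 1: Reserve from pooled marginal prices**
>
> 1. Set $\alpha=K/N$. If $\alpha\le20\delta$, return $0$. Otherwise set $q_1=\alpha-\delta$.
> 2. Let $\hat q(r)$ be the number of observed marginal prices that are at least $r$, divided by $N\tau$.
> 3. Let $u$ be the largest $r$ with $\hat q(r)\ge(1-5\delta)q_1$.
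> 4. Among *candidates* $r\ge u$ with $\hat q(r)\ge2\delta$, let $\bar r$ maximize $r\hat q(r)$. Call the maximum $\hat P$.
> 5. If $\alpha\le1/2$ and $(1+\delta)uq_1\ge\hat P$, return $0$. Otherwise return $\bar r$.

*Proof.* Step 1 is justified by (5), so assume $\delta<\alpha/20$.

*Estimating quantiles.* Let $\tilde q(r)$ be the fraction of the $N\tau$ true values that are at least $r$. The ratio $\tilde q(r)/q(r)$ is a martingale as $r$ increases, a fact also used by Jin et al. (2026). By Doob's inequality, it is within $\delta$ of $1$ for all $r$ with $q(r)\ge\delta$, except with probability $1/(N\tau\delta^3)\le1/12$.

Suppose that $n$ values in a round are at least $r$. By (1), the number of marginal prices that are at least $r$ lies between $n-1-(n-K)^+$ and $n$. In particular $\hat q\le\tilde q$.

Fix $r$ with $q=q(r)\in[\delta,q_1]$. Then $(n-K)^+\le(n-Nq)^2/(4N\delta)$, whose mean is at most $q/(4\delta)\le N\delta q/4$. With probability at least $11/12$, the average of $(n-K)^+$ over the rounds is at most $3N\delta q$. Since $1\le N\delta q$, we then have
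$$\hat q(r)\ge(1-5\delta)q. \tag{11}$$
Apply this at $q_1$ and at the maximizer $q_0$ of $P$ on $[3\delta,q_1]$. All three events hold with probability at least $3/4$. Assume that they do.

Every candidate has $q(r)\ge\delta$, since otherwise $\hat q(r)\le(1+\delta)\delta$. So every candidate has $\hat q(r)\le(1+\delta)q(r)$. As $u$ is a candidate, this and (11) give
$$(1-6\delta)q_1\le q(u)\le q_1.$$
The price with quantile $q_0$ is either a candidate or below $u$. In both cases $\hat P\ge(1-5\delta)P(q_0)$. Also $P(q_0)\ge(1-3\delta)\bar P(q_1)$, because $P(q)/(1-q)$ increases. Hence
$$P(q(\bar r))\ge\frac{\hat P}{1+\delta}\ge(1-9\delta)\bar P(q_1). \tag{12}$$

*Quantiles beyond $q_1$.* We claim that, for $q'\ge\alpha-7\delta$,
$$E[(Z-q')^+\bar P(Z)]\le11\delta\,E\bar P(Z). \tag{13}$$
It suffices to treat each $Z_k$. Let $\mu=k/N$. By concavity, $\bar P(z)/\bar P(\mu)$ lies between $\min\{1,z/\mu\}$ and $\max\{1,z/\mu\}$. The variance bound then gives $E\bar P(Z_k)\ge\bar P(\mu)/2$ and
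$$E[(Z_k-\mu)^+\bar P(Z_k)]\le\Big(\frac{\sqrt k}N+\frac1N\Big)\bar P(\mu)\le2\delta\bar P(\mu).$$
Since $(Z_k-q')^+\le7\delta+(Z_k-\mu)^+$, the claim follows. There are now three cases.

*Case 1: $\alpha>1/2$.* Here $q_1>1/3$, so concavity gives $\bar P(\min\{z,q_1\})\ge(1-3(z-q_1)^+)\bar P(z)$. By (6), (12) and (13), the loss is at most $9\delta+33\delta$.

*Case 2: $\alpha\le1/2$ and $\bar r$ is returned.* Then $P(q_1)\le uq_1<P(q(\bar r))$, while $q(\bar r)\le q_1$. So $P$ peaks before $q_1$. By (6) and (12), the loss is at most $9\delta$.

*Case 3: Step 5 returns $0$.* Let $q'=q(u)$, which lies in $[\alpha-7\delta,1/2]$. The test in Step 5 and (12) give $P(q')\ge(1-15\delta)\bar P(q')$. For $z\le q'$ we use (6). For $z>q'$ we use $P(z)\ge\frac{1-z}{1-q'}\max_{[q',z]}P$. In both ranges,
$$P(z)\ge\big(1-15\delta-2(z-q')^+\big)\bar P(z).$$
By (13), the loss is at most $37\delta$. □

### 5.2 Below the Threshold

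Higher accuracy comes from the rare rounds in which unusually many bidders exceed a price. In these rounds, an error of one bidder matters less.

**Theorem 7.** *Let $\delta\le N^{-1/2}$, $L_\delta=\ln(e/(N\delta^2))$ and $k=\lceil12L_\delta/\delta\rceil$. If $k\le K/2$, then $\tau(3\delta)\le\exp(O(L_\delta^2/\delta))$.*

The hypotheses imply $24\le N\delta\le k$ and $\delta\le1/24$. Put $\lambda=e^{-\delta}$ and
$$\pi_j(q)=\Pr[\mathrm{Bin}(N,q)=j],\qquad B_j(q)=\Pr[\mathrm{Bin}(N,q)\ge j].$$
In this subsection, $q_1$ is the largest $q\le1-\delta$ with $x_K(q)\ge\delta/N$. Markov's inequality gives $x_K(\delta)\ge1/2$, so $q_1\ge\delta$.

**Lemma 8.** *For a large enough constant $C_1$, let $\eta=\exp(-C_1L_\delta^2/\delta)$. For every $q\in[\delta,q_1]$ there is $j\le K$ with $B_{j+1}(q)\ge B_j(\lambda q)+2\eta$.*

*Proof.* Take $j=\min\{K,\max\{k,\lfloor Nq\rfloor\}\}$ and $\omega=N\delta/(4k)\le1/4$. We first show that
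$$\frac{N-j}{j}\cdot\frac z{1-z}\ge\omega\qquad\text{for }z\in[\lambda q,q].$$
If $j>Nq$, then $j=k\le N/2$, and the left side is at least $N\lambda\delta/(2k)\ge\omega$. If $j\le Nq$, it is at least $\lambda(1-q)/(1-\lambda q)\ge\lambda/2\ge\omega$, using $1-q\ge\delta$.

It follows that $\frac d{dt}\ln\pi_j(qe^{-t})\ge-j(1-\omega)$ for $t\in[0,\delta]$. Since $B_j'(z)=j\pi_j(z)/z$,
$$B_j(q)-B_j(\lambda q)=\int_0^\delta j\pi_j(qe^{-t})\,dt\ge\pi_j(q)\frac{1-e^{-k\delta/2}}{1-\omega}.$$
As $k\delta\ge12L_\delta\ge12$, we have $8k\delta e^{-k\delta/2}\le e^{-k\delta/12}\le N\delta^2$. This says that $e^{-k\delta/2}\le\omega/2$. Using $B_{j+1}=B_j-\pi_j$, we obtain
$$B_{j+1}(q)-B_j(\lambda q)\ge\omega\pi_j(q)/2.$$

It remains to bound $\pi_j(q)$ from below.

- If $j>Nq$, then $j=k$ and $q<1/2$. So $\pi_j(q)\ge(Nq/k)^k(1-q)^N\ge\omega^ke^{-2k}$.
- If $j=\lfloor Nq\rfloor$, then $j$ or $j+1$ is a mode, and $\pi_{j+1}/\pi_j\le(N-j)/(N-j-1)\le2$. So $\pi_j(q)\ge1/(2N+2)$.
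- Otherwise $j=K<\lfloor Nq\rfloor$, and the probabilities increase up to index $K$. So $(K+1)\pi_K(q)\ge x_K(q)\ge\delta/N$.

Since $\ln(1/\omega)=O(L_\delta)$ and $N\le\delta^{-2}$, each case gives $\omega\pi_j(q)\ge\exp(-O(L_\delta^2/\delta))$. □

*Proof of Theorem 7.* Take $\tau=\lceil\eta^{-2}\ln(6N)\rceil$, and let $\hat H_j(r)$ be the fraction of rounds with $m_j\ge r$. The empirical distribution function of $\tau$ i.i.d. samples has uniform error above $\eta$ with probability at most $2e^{-2\tau\eta^2}$ (Massart 1990). Apply this to each of $v_1,\dots,v_{K+1}$ and use (1). With probability at least $2/3$,
$$B_{j+1}(q(r))-\eta\le\hat H_j(r)\le B_j(q(r))+\eta\qquad\text{for all }r\text{ and }j\le K.$$

Following Haile and Tamer (2003), invert each order statistic and keep the best bound:
$$\underline q(r)=\max_{j\le K}B_j^{-1}\big((\hat H_j(r)-\eta)^+\big).$$
Then $\underline q(r)\le q(r)$ everywhere. By Lemma 8, $\underline q(r)\ge\lambda q(r)$ when $q(r)\in[\delta,q_1]$.

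Return a maximizer $\hat r$ of $r\underline q(r)$, which can be found among the observed marginal prices. It satisfies
$$P(q(\hat r))\ge\lambda\max_{[\delta,q_1]}P\ge(1-2\delta)\bar P(q_1).$$
By (6), it now suffices to show $E\bar P(\min\{Z,q_1\})\ge(1-\delta)E\bar P(Z)$. If $q_1=1-\delta$, this follows from $\bar P(q_1)\ge(1-\delta)\bar P(1)$. Otherwise $\Pr[Z>q_1]\le x_K(q_1)=\delta/N$, while $E\bar P(Z)\ge\bar P(1)EZ\ge\bar P(1)/N$. □

## 6 Sample Size and Total Revenue

We combine the two preceding sections to obtain the three regimes and their consequences for revenue.

**Theorem 9 (Three regimes).** *There are constants $c,C>0$ such that, for $0<\epsilon\le c\kappa/N$,*
$$\tau(\epsilon)=\begin{cases}\Theta(\lceil1/(N\epsilon^3)\rceil)&\text{if }\epsilon\ge C/\sqrt N,\\ \exp(\Theta(L^2/\epsilon))&\text{if }CL/K\le\epsilon\le c/\sqrt N,\\ \infty&\text{if }\epsilon\le c\min\{L/K,1/\sqrt N\}.\end{cases}$$

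*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, use Theorem 6 with $\delta=\epsilon/42$ and Theorem 7 with $\delta=\epsilon/3$, for which $L_\delta=O(L)$. □

**Corollary 10 (Irreducible loss).**

*(a) If $\kappa\ge K/2$, then $\epsilon_\infty=\Theta(\ln(1+K^2/N)/K)$.*

*(b) If $K^2/N\to0$, then $(1-o(1))\sum_j\theta_j/N\le\epsilon_\infty\le K/N$. In particular, $\epsilon_\infty=(1-o(1))K/N$ if also $\theta_K\to1$.*

*Proof.* (a) Put $u=K^2/N$ and $\epsilon=t\ln(1+u)/K$. Since $\ln(1+u)\le\min\{u,\sqrt u\}$, we have $\epsilon\le t\min\{K/N,1/\sqrt N\}$. For $t\le1$,
$$L\ge\ln\big(e+u/\ln^2(1+u)\big)=\Omega(\ln(1+u)).$$
So Theorem 1(c) applies when $t$ is a small constant.

For the upper bound, (5) suffices when $u\le2$. When $u>2$ and $t\ge1$, we have $L\le2\ln(1+u)$. For a large constant $t$, either Theorem 6 or Theorem 7 then applies with $\delta=\epsilon$.

(b) The upper bound is (5). For the lower bound, fix $A$ and take $s=AK/N$ in Lemma 4. Then $s$, $N\gamma$ and $a(K+1)$ all tend to zero, so the mimicry is eventually exact. Moreover,
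$$EZ_k^2=\frac{k+1}{N+1}EZ_k\le\frac{2K}NEZ_k.$$
Hence $X(s)\ge EZ-EZ^2/(4s)\ge(1-\frac1{2A})EZ$. Since $EZ=\sum_j\theta_j/N$ and $A$ is arbitrary, the claim follows. □

**Corollary 11 (Total loss).** *For every horizon $M$, $\mathcal L(M)\ge\epsilon_\infty/3$. If $\kappa\ge\sqrt N$, then $\mathcal L(M)=\Theta(N^{-1/2})$ throughout the range $N\ln N\le M\le e^{\sqrt N}$.*

*Proof.* Expression (7) is the expected loss of the estimator that returns $0$ with probability $\tau/M$ and $\hat r$ otherwise. By Markov's inequality, $\tau(\epsilon)>M$ implies $\mathcal L(M)\ge\epsilon/3$. This proves the first claim. Together with Theorem 1(b), applied at a small enough multiple of $N^{-1/2}$, it also proves the lower bound in the second.

For the upper bound, we may assume that $N$ is large. Run Algorithm 1 with $\delta=N^{-1/2}$ on $O(\ln N)$ disjoint blocks of rounds and take the median output. By unimodality, the reserves with loss at most $42\delta$ form an interval. The median misses it with probability at most $1/N$. This uses $\tau=O(\sqrt N\ln N)$ rounds, so both terms of (7) are $O(N^{-1/2})$. □

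## 7 Conclusion and Discussion

We characterized how well a reserve price can be learned from zero-reserve GSP auctions when the SNE being played is unknown. With enough slots of comparable CTR, knowing the equilibrium is unnecessary down to a loss of order $N^{-1/2}$. Below that level, not knowing it makes learning exponentially expensive and then impossible. We have not optimized the constants.

The lower bounds score a reserve by its guaranteed revenue. The bounds on $\tau(\epsilon)$ are unchanged if the zero reserve is credited with the extra revenue of the mimicking equilibrium. In each hard pair, the zero reserve already fails under $G$, where bidders play the lowest SNE. The results also separate GSP from VCG: truthful VCG bids reveal the values, so $O(\lceil1/(N\epsilon^3)\rceil)$ rounds suffice at every accuracy.

Two restrictions point to further work. The irreducible loss relies on the possibility of overbidding. Without it, (1) forces $b_{K+1}=v_{K+1}$, which identifies $F$. Theorem 5 shows that the exponential jump remains in that model, but we have not determined its sample complexity at all accuracies. Our lower bounds also concern sampling at zero reserve. A positive reserve reveals exactly how many bidders are willing to meet it, so experiments with positive reserves are not covered.
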